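# Minimax Rates for Sharp Bounds in Mixture Models with Verification

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately sharp bounds can be estimated when specimens are randomly assigned to $K$ labs, each of which contaminates some measurements and verifies others. We characterize the identified set and all testable implications of the model. We then derive the minimax rate for estimating the bounds, for every outcome dimension, every degree of smoothness, and any number of labs up to a power of the number $m$ of measurements per lab. Sampling errors accumulate along chains of labs, to an extent governed by a quantitative form of Sard's theorem. With many labs and smooth densities, the best rate is a power of $m$ for a scalar outcome and exactly $1/\log^2 m$ for a bivariate outcome. In three or more dimensions no uniformly consistent estimator exists, however smooth the densities are. For scalar outcomes we also give a confidence interval and a specification test that are valid in finite samples without smoothness assumptions.

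## 1. Introduction

A contaminated sample mixes draws from a distribution of interest, $F$, with draws from some other distribution. Horowitz and Manski (1995) bound characteristics of $F$ from such a sample. When some observations are verified to come from $F$, tighter bounds are available. These were developed by Lambert and Tierney (1997), Sherman (2002), and Dominitz and Sherman (2004, 2006).

Data of this kind often pass through several hands. In the Love Canal study, soil specimens were randomly assigned to labs, which differed greatly in how often they verified a pollutant. Surveys likewise assign respondents to interviewers. Random assignment makes $F$ common to all labs, even though contamination and verification are not.

Sherman (2002, Theorem 6) uses this exclusion restriction by intersecting the intervals obtained from the separate labs. He leaves open the rate at which the result can be estimated. He also finds that the Love Canal intervals typically fail to overlap, and raises the problem of testing the model. Three questions are therefore outstanding: what random assignment identifies, how it can be refuted, and how much of its identifying power can be recovered from a sample.

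We answer these questions under statistical independence of contamination and outcome, the assumption of Lambert and Tierney. The intersection is not sharp. Each pair of labs restricts the ratio of their probabilities of sampling from $F$, and these restrictions propagate along chains of labs. The sharp bounds use all such chains, and sampling error propagates along them too.

Our main result measures this effect. Let the outcome have dimension $d$, let the observed densities have Hölder smoothness $\beta$, and let each lab make $m$ measurements. Put

$$\delta=\left(\frac{\log m}{m}\right)^{\beta/(2\beta+d)},\qquad \gamma=\min\{\beta,2\},$$

and, for $0<\epsilon\le 1/2$,

$$\omega(\epsilon)=\begin{cases}\epsilon^{1-1/\gamma}&\text{if } d=1,\ \beta>1,\\ 1/\log^{2}(1/\epsilon)&\text{if } d=2,\ \beta\ge2,\\ 1&\text{otherwise.}\end{cases}\tag{1}$$

The minimax error in estimating a sharp bound is of order

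$$\min\{K\delta,\ \omega(\delta)\}.\tag{2}$$

Our upper and lower bounds agree up to constants, except when $K$ is within a factor $m^{o(1)}$ of the value at which the two terms cross. There they agree up to a power of $\log m$.

For example, with a scalar outcome and two derivatives, the error grows linearly in $K$ until $K$ is about $m^{1/5}$, and then stays at $(\log m/m)^{1/5}$. With $\sqrt m$ labs and a trivariate outcome, it does not tend to zero for any $\beta$. In both cases the intersection bounds can be estimated at nearly the parametric rate. The cost is thus a cost of sharpness.

Several earlier results are related. Manski (2003) and Kitagawa (2021) show that statistically independent instruments lead to envelopes of densities. Those envelopes have no unknown lab-specific scale factors, and so involve no chains. Henry, Kitamura, and Salanié (2014) study mixtures whose weights vary with an instrument while every component stays fixed. Here only one component is fixed. Chernozhukov, Lee, and Rosen (2013) give inference methods for intersection bounds.

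Our bounds are values of infinite linear programs. Voronin (2025) shows that the value of an unrestricted estimated linear program has no uniformly consistent estimator. Positive uniform results, there and in Budanova and Mbakop (2026), assume a bound on the conditioning of the program. We derive the conditioning from smoothness of the densities and prove that the resulting rate is optimal. We know of no earlier minimax result for bounds that combine verification with this exclusion restriction.

The method also has antecedents. Cycle conditions go back to Rockafellar (1966) and Afriat (1967). Shortest-path potentials are connected with Sard's theorem and the example of Whitney (1935) in the theory of the Mather quotient; see Fathi, Figalli, and Rifford (2009). Ford (2026) uses chains to quantify uniqueness of optimal transport potentials. Bates (1993) proves Sard's theorem at the critical smoothness, and Yomdin (1983) gives entropy bounds for critical values. Our bivariate rate requires a sharp logarithmic estimate in the critical case, which we prove directly.

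Section 2 sets out the model. Section 3 derives the sharp bounds and their sensitivity to perturbation. Section 4 gives the minimax theorem and the confidence interval. Section 5 concludes. The geometric lemma and the lower bound construction are proved in an appendix.

## 2. Mixture Models with Verification and Many Labs

Let $X\in\{1,\dots,K\}$ denote the lab and $Y_1\in\mathbb R^d$ the outcome of interest. We observe $X$, a verification indicator $V$, and

$$Y=ZY_1+(1-Z)Y_0,$$

where $Z$ is a latent indicator and $Y_0$ is a spurious measurement. Write $\mathbb P_x$ for probability given $X=x$. We keep Sherman's labels for the assumptions.

A1. $\mathbb P_x\{V=1\}>0$ for every $x$.

A2. $V\le Z$ almost surely.

B3. Within each lab, $Z$ and $Y_1$ are independent.

A5. $Y_1$ has the same distribution $F$ in every lab.

The probability that $Z=1$, the distribution of $Y_0$, and the dependence of verification on the outcome may all vary freely across labs.

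The sampling process identifies the measures

$$G_x=\mathbb P_x\{Y\in\cdot\,,V=1\},\qquad P_x=\mathbb P_x\{Y\in\cdot\}.$$

Write $P$ for the collection of these measures and $g_x,p_x$ for their densities with respect to a common dominating measure. Let $H(P)$ be the set of distributions $F$ compatible with $P$ and the four assumptions. Fix a measurable function $M$ with values in $[0,1]$. The sharp bounds on $\mathbb EM(Y_1)$ are

$$\lambda(P)=\inf_{F\in H(P)}\int M\,dF,\qquad u(P)=\sup_{F\in H(P)}\int M\,dF.$$

Results for $\lambda$ follow from results for $u$ on replacing $M$ by $1-M$.

For rates of convergence we need three further conditions. Let $k$ be the largest integer strictly below $\beta>0$. Let $\|\cdot\|_\beta$ be the maximum of the supremum norms of the partial derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. Fix $A\ge1$ and $B>1$.

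C0. We observe $m$ independent draws of $(Y,V)$ from each lab, independently across labs, and $2\le K\le m^A$.

C1. $Y\in[0,1]^d$, and the Lebesgue densities satisfy $g_x\ge1/B$, $\|g_x\|_\beta\le B$, and $\|p_x\|_\beta\le B$.

C2. There is a cube $Q\subset[0,1]^d$ with $\inf_Q M>\int_{[0,1]^d}M(y)\,dy$.

Condition C2 is used only for lower bounds on the risk. It holds for every nonconstant continuous $M$, and for indicators of boxes with volume strictly between zero and one.

Let $\mathcal P$ be the class of all $P$ satisfying C1 for which $H(P)$ is nonempty. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,\beta,A,B,M$, but never on $m$, $K$, or $P$.

## 3. Sharp Bounds

### 3.1 The Identified Set

For each ordered pair of labs define

$$\kappa(x,x')=\log\sup\{t\ge0: tG_{x'}\le P_x\}\in[-\infty,\infty).$$

Call $a\in\mathbb R^K$ *feasible* if $a_{x'}-a_x\le\kappa(x,x')$ for all $x,x'$. Equivalently, the envelopes

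$$\underline f_a=\max_x e^{a_x}g_x,\qquad \overline f_a=\min_x e^{a_x}p_x$$

satisfy $\underline f_a\le\overline f_a$ almost everywhere.

THEOREM 1. *Suppose A1 holds.*

*(a) A distribution $F$ belongs to $H(P)$ if and only if, for some $a\in\mathbb R^K$,*

$$e^{a_x}G_x\le F\le e^{a_x}P_x\quad\text{for all }x.\tag{3}$$

*(b) $H(P)$ is nonempty if and only if every cycle of labs $x_0,x_1,\dots,x_n=x_0$ satisfies*

$$\sum_{i=1}^n\kappa(x_{i-1},x_i)\ge0.\tag{4}$$

*(c) In that case the identified set for $\mathbb EM(Y_1)$ is $[\lambda(P),u(P)]$, and $u(P)$ is the maximum over feasible $a$ of the unique root $\theta$ of*

$$\int(M-\theta)_+\overline f_a-\int(\theta-M)_+\underline f_a=0.\tag{5}$$

PROOF. Put $r_x=\mathbb P_x\{Z=1\}$, which is positive by A1 and A2. By B3 and A5, $\mathbb P_x\{Y\in\cdot\,,Z=1\}=r_xF$. Hence $G_x\le r_xF\le P_x$, which is (3) with $a_x=-\log r_x$.

Conversely, suppose (3) holds. Then $r_x=e^{-a_x}\le1$. In lab $x$, draw independently $Y_1\sim F$, $Z\sim\text{Bernoulli}(r_x)$, and $Y_0\sim(P_x-r_xF)/(1-r_x)$, with $Y_0$ arbitrary if $r_x=1$. Set $V=1$ with probability $Z\,[dG_x/d(r_xF)](Y_1)$. This reproduces $P$ and proves (a).

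By (a), $H(P)$ consists of the normalizations of functions between $\underline f_a$ and $\overline f_a$, with $a$ feasible. Summing the feasibility constraints around a cycle gives (4). Conversely, suppose (4) holds, so that every $\kappa(x,x')$ is finite. For any $a\in\mathbb R^K$ define

$$a^*_x=\min\Big\{a_{x_0}+\sum_{i=1}^n\kappa(x_{i-1},x_i):\ n\ge0,\ x_n=x\Big\}.\tag{6}$$

By (4), the minimum is attained by a chain of distinct labs. Appending a lab to a chain shows that $a^*$ is feasible. This proves (b).

The left side of (5) is the maximum of $\int(M-\theta)f$ over $\underline f_a\le f\le\overline f_a$. It is continuous and strictly decreasing in $\theta$, so its root is the maximum of $\int Mf/\int f$. The root is continuous in $a$, and the feasible vectors with $a_1=0$ form a compact set. Finally, (3) is linear in $(F,e^{a_1},\dots,e^{a_K})$, so $H(P)$ is convex. This proves (c). □

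REMARK 1. Theorem 6 of Sherman (2002) uses only equality of means across labs, and its bounds are not sharp under A5. Let $Y$ be uniform on $[0,1]$ in two labs. Suppose one verifies exactly when $Y\in[1/4,3/4]$, and the other exactly when $Y\notin[1/4,3/4]$. Each lab alone permits every mean in $[11/24,13/24]$. But A2 and A5 give $F\ge G_1+G_2$, so $F$ is uniform.

REMARK 2. Cycles of every length are needed in (4). Let the outcomes be the integers modulo $K$. Up to a common normalizing factor, let $g_x$ equal $2$ at $x$ and $0$ elsewhere, and let $p_x$ equal $1$ at $x+1$ and $2^{K+1}$ elsewhere. Then $\kappa(x,x+1)=-\log2$ and all other values of $\kappa$ are $K\log2$. Any $K-1$ labs are consistent with the model, while all $K$ together refute it.

### 3.2 Sensitivity of the Identified Set

An error of size $\epsilon$ in each $\kappa(x,x')$ can add up to about $K\epsilon$ along a chain. Smoothness limits this accumulation through the following quantity. Let $N(\epsilon)$ be the largest $n$ for which there are points $z_1,\dots,z_n\in[0,1]^d$ with

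$$|z_i-z_j|^\gamma\ge|i-j|\,\epsilon\quad\text{for all }i,j.\tag{7}$$

Up to a constant, the critical points of a $C^\gamma$ function must be spaced in this way if its critical values are $\epsilon,2\epsilon,\dots,n\epsilon$. This is the link with Sard's theorem.

LEMMA 1. *For $0<\epsilon\le1/2$, $\ c\,\omega(\epsilon)\le\epsilon N(\epsilon)\le C\,\omega(\epsilon)$.*

PROOF. The proof is in the appendix. □

THEOREM 2. *Let $P\in\mathcal P$ and $0<\epsilon\le1/2$. Suppose a probability density $f$ and a vector $a$ satisfy*

$$e^{a_x}g_x\le f\le e^{a_x+\epsilon}p_x\quad\text{for all }x.\tag{8}$$

*Then $f$ is within total variation distance $C\min\{K\epsilon,\omega(\epsilon)\}$ of a member of $H(P)$.*

PROOF. *Step 1: a shortest chain.* Define the feasible vector $a^*\le a$ by (6). Fix a lab $x$ and a minimizing chain $x_0,\dots,x_n=x$ with $n\le K-1$. Put $\Delta_i=a_{x_i}-a^*_{x_i}$. Initial segments of the chain are also minimizing, so

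$$\Delta_0=0,\qquad a^*_{x_i}-a^*_{x_{i-1}}=\kappa(x_{i-1},x_i).$$

By (8), $a_{x_i}-a_{x_{i-1}}\le\kappa(x_{i-1},x_i)+\epsilon$. Hence $\Delta_n\le(K-1)\epsilon$.

*Step 2: contact points.* For $1\le i\le n$ put

$$U_i=a^*_{x_{i-1}}+\log p_{x_{i-1}},\qquad L_i=a^*_{x_i}+\log g_{x_i},\qquad \phi_i=U_i-L_i.$$

Feasibility of $a^*$ gives $L_i\le U_j$ for all $i,j$. By the definition of $\kappa$, the nonnegative function $\phi_i$ vanishes at some point $y_i$. Partition $[0,1]^d$ into its $3^d$ relatively open faces, counting the interior as one of them. For $y$ in the same face as $y_i$,

$$\phi_i(y)\le C|y-y_i|^\gamma.\tag{9}$$

For $\gamma\le1$ this follows directly from C1. For $\gamma>1$ it follows from Taylor's theorem, since the derivative of $\phi_i$ along that face vanishes at $y_i$.

By (8) and continuity, for all $i,j,y$,

$$L_j(y)+\Delta_j\le U_i(y)+\Delta_{i-1}+\epsilon.\tag{10}$$

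Since $L_i\le U_j$, this implies

$$\Delta_j-\Delta_{i-1}\le\epsilon+\phi_i(y)+\phi_j(y).\tag{11}$$

*Step 3: counting.* For each integer $k$ with $1\le k\le\Delta_n/(2\epsilon)$, let $i_k$ be the first index with $\Delta_{i_k}\ge2k\epsilon$. If $k<l$, then $\Delta_{i_l}-\Delta_{i_k-1}\ge2(l-k)\epsilon$. Suppose also that $y_{i_k}$ and $y_{i_l}$ lie in the same face. Taking $i=i_k$, $j=i_l$, and $y=y_{i_l}$ in (11) and using (9), we get

$$(l-k)\epsilon\le C|y_{i_l}-y_{i_k}|^\gamma,$$

where we may take $C\ge1$. Each face therefore accounts for at most $N(\epsilon/C)$ values of $k$. By Lemma 1,

$$\Delta_n\le2\epsilon\,[1+3^dN(\epsilon/C)]\le C\omega(\epsilon).$$

*Step 4: truncation.* Let $E=\epsilon+\max_x(a_x-a_x^*)$. Steps 1 and 3 give $E\le C\min\{K\epsilon,\omega(\epsilon)\}$, and (8) gives

$$\underline f_{a^*}\le f\le e^E\,\overline f_{a^*}.\tag{12}$$

The function $f_0=\min\{f,\overline f_{a^*}\}$ lies between the two envelopes, so $f_0/\int f_0$ belongs to $H(P)$. Both this density and $f$ dominate $f_0$, and $\int f_0\ge e^{-E}$. Their total variation distance is at most $E$. □

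## 4. Estimation and Inference

### 4.1 The Minimax Rate

Define

$$\mathcal R=\inf_{\hat u}\ \sup_{P\in\mathcal P}\ \mathbb E|\hat u-u(P)|,\qquad \rho=\min\{K\delta,\omega(\delta)\},\qquad K^*=\omega(\delta)/\delta,$$

where the infimum is over all estimators.

THEOREM 3. *Suppose C0 and C2 hold. For all sufficiently large $m$,*

$$c\,\rho/(\log m)^{10}\le\mathcal R\le C\rho.$$

*Moreover, for each $\zeta>0$ there is $c_\zeta>0$ such that, for all sufficiently large $m$,*

$$\mathcal R\ge c_\zeta\,\rho\qquad\text{whenever } K\le m^{-\zeta}K^*\ \text{ or }\ K\ge m^{\zeta}K^*.$$

PROOF. We prove the upper bound here and the lower bounds in the appendix.

Partition $[0,1]^d$ into equal cubes with side $h$ of order $(\log m/m)^{1/(2\beta+d)}$. Let $\hat g_x,\hat p_x$ be the projection estimators onto piecewise polynomials of degree less than $\beta$. Their bias is $O(h^\beta)$ uniformly. In a basis of bounded local polynomials, each of the $O(Kh^{-d})$ estimated coefficients is an average of $m$ variables with range and variance $O(h^{-d})$. By Bernstein's inequality and a union bound, with probability at least $1-1/m$ all $2K$ estimators have uniform error at most $C_0\delta$.

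Following the set expansion idea of Chernozhukov, Hong, and Tamer (2007), let $\hat H$ contain the probability densities $f$ for which there are $r_x>0$ with

$$\hat g_x-C_0\delta\le r_xf\le\hat p_x+C_0\delta\quad\text{for all }x.$$

Put $\hat u=\sup_{f\in\hat H}\int Mf$, or $\hat u=0$ if $\hat H$ is empty. On the event above, $H(P)\subset\hat H$. Since $g_x\ge1/B$, every member of $\hat H$ also satisfies (8) for some $a$, with $\epsilon=C\delta$. Theorem 2 gives $0\le\hat u-u(P)\le C\rho$. The complementary event adds at most $1/m$ to the risk. □

Since $K^*\le m^{\beta/(2\beta+d)}$ for large $m$, the bounds match whenever $K\ge\sqrt m$.

COROLLARY 1. *Suppose C0 and C2 hold and $K\ge\sqrt m$. Then $\mathcal R$ has exact order*

*(a) $\delta^{1-1/\gamma}$ if $d=1$ and $\beta>1$;*

*(b) $1/\log^2m$ if $d=2$ and $\beta\ge2$;*

*(c) $1$ in all other cases, including every $\beta$ when $d\ge3$.*

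REMARK 3. For a single lab, (5) reads $\mathbb E_x[(M(Y)-\theta)_+-V(\theta-M(Y))_+]=0$. Equations of this type appear in Yadlowsky et al. (2022). The left side decreases in $\theta$ at rate at least $\mathbb P_x\{V=1\}\ge1/B$. By Hoeffding's inequality, the intersection bounds can therefore be estimated at rate $\sqrt{\log K/m}$ in every dimension.

REMARK 4. Sherman's assumption A6 makes $\mathbb P_x\{Z=1\}$ the same in all labs. It restricts (3) to constant vectors $a$, which are then feasible and need no correction. Step 4 of the proof of Theorem 2 shows that the corresponding sharp bounds can be estimated at rate $\delta$ for all $d$, $\beta$, and $K\le m^A$. Thus A6 can restore uniform consistency as well as tighten the bounds.

REMARK 5. The slow rates occur near the boundary of the model. Suppose (3) can be satisfied with $e^\sigma G_x$ in place of $G_x$, where $0<\sigma\le1/4$. Apply Steps 1–3 to $(e^\sigma g_x,p_x)$ with $\epsilon+\sigma$ in place of $\epsilon$, and call the resulting vector $a^*$. Then $(\sigma a+\epsilon a^*)/(\sigma+\epsilon)$ is feasible for $P$. Using it in Step 4 shows that the risk of $\hat u$ is at most $C\delta\,\omega(\delta+\sigma)/(\delta+\sigma)$, which is $O(\delta)$ for fixed $\sigma$.

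Such slack also lets a member of $H(P)$ be reweighted by any factor between $e^{-\sigma}$ and $1$. Under C2 this gives $u-\lambda\ge c\sigma$. So assuming a fixed margin rules out the cases in which random assignment is most informative.

### 4.2 A Confidence Interval and a Specification Test

The estimator above requires knowledge of $\beta$ and $B$. For a scalar outcome in $[0,1]$, we can do without it by projecting a multiscale confidence region, in the spirit of Donoho (1988) and Dümbgen (2003).

Let $\mathcal I$ be the collection of dyadic subintervals of $[0,1]$ of length at least $1/m$. Let $\hat G_x,\hat P_x$ be the empirical measures, and put $t=\sqrt{\log(8mK/\alpha)/m}$. Let $\tilde H$ be the set of distributions $F$ on $[0,1]$ for which there are $b_x\ge0$ with

$$b_x\Big(\sqrt{\hat G_x(I)}-t\Big)_+^2\le F(I)\le b_x\Big(\sqrt{\hat P_x(I)}+t\Big)^2\quad\text{for all }x\text{ and }I\in\mathcal I.$$

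Let $\tilde\lambda$ and $\tilde u$ be the infimum and supremum of $\int M\,dF$ over $\tilde H$. Each is the value of a linear program with at most $m+K$ variables.

THEOREM 4. *Suppose $Y\in[0,1]$ and A1, A2, B3, A5, and C0 hold. With probability at least $1-\alpha$, both of the following are true.*

*(a) $H(P)\subset\tilde H$. In particular $[\tilde\lambda,\tilde u]$ covers $[\lambda(P),u(P)]$, and the test that rejects the model when $\tilde H$ is empty does not reject.*

*(b) If also C1 holds with $\beta>1$, $M$ has bounded variation, and $\alpha\ge1/m$, then*

$$\max\{\tilde u-u(P),\ \lambda(P)-\tilde\lambda\}\le C(\log m/m)^{(\gamma-1)/(2\gamma+1)}.$$

PROOF. The Kullback–Leibler divergence between Bernoulli laws with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. By Chernoff's bound, the square root of a sample proportion is therefore within $t$ of the square root of its mean, except with probability $2e^{-mt^2}$. There are at most $4mK$ proportions. A union bound and (3) give (a).

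For (b), work on the same event. We may assume $m$ is large. Let $h$ be a dyadic length of order $(\log m/m)^{1/(2\gamma+1)}$, so that $t/\sqrt h\le Ch^\gamma$. Intervals of length $h$ have $G_x(I)\ge h/B$. So for each $F\in\tilde H$ there is a vector $a$ such that

$$e^{a_x}G_x(I)\le F(I)\le e^{a_x+Ch^\gamma}P_x(I)\tag{13}$$

for all $x$ and all $I\in\mathcal I$ of length $h$.

Define $a^*$, $\Delta_i$, $\phi_i$, and $y_i$ as in the proof of Theorem 2. Apply (13) to an interval containing $y_j$. It shows that (10), and hence (11), holds at some $y$ with $|y-y_j|\le h$, with $Ch^\gamma$ in place of $\epsilon$. Taking $\epsilon$ to be a large enough multiple of $h^\gamma$, we obtain

$$\Delta_j-\Delta_{i-1}\le\begin{cases}\epsilon+C|y_i-y_j|^\gamma&\text{if } y_i,y_j\in(0,1),\\ \epsilon+Ch&\text{if } y_i=y_j\in\{0,1\}.\end{cases}$$

In Step 3, the interior now accounts for at most $N(\epsilon/C)$ values of $k$, and each endpoint for at most $1+Ch/\epsilon$. Since $\gamma\le2$, it follows that

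$$\max_x(a_x-a^*_x)\le C(\omega(\epsilon)+h)\le Ch^{\gamma-1}.$$

Let $f$ be the histogram of $F$ with bin width $h$. The log densities are Lipschitz, so (13) gives $e^{a_x-Ch}g_x\le f\le e^{a_x+Ch}p_x$. In particular $\sup f/\inf f\le C$, so $f\le C$. Subtracting $Ch$ from every coordinate of $a^*$ preserves feasibility and yields (12) with $E\le Ch^{\gamma-1}$. Step 4 puts $f$ within this distance of $H(P)$. Finally,

$$\Big|\int M\,dF-\int Mf\Big|\le\sum_{|I|=h}F(I)\Big(\sup_IM-\inf_IM\Big)\le Ch.\qquad\square$$

REMARK 6. Take $\alpha=1/m$ and $K\ge m^\zeta K^*$. Then $\tilde u$, set to zero when $\tilde H$ is empty, attains the minimax rate of Theorem 3 for all $\beta\in(1,2]$ at once, with no bandwidth to choose.

## 5. Summary and Directions for Future Work

Under contamination with verification, random assignment identifies the set (3) and has the cycle inequalities (4) as its only testable implications. The sharp bounds can be estimated at the rate (2). With many labs, this rate is polynomial, logarithmic, or fails to vanish according as a smooth outcome has one, two, or more components.

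Three problems remain. We have not determined the exact logarithmic factor when $K$ is within $m^{o(1)}$ of $K^*$. We have not imposed monotonicity of the verification probability, which may change the rates. We have also left the labs unrelated to one another. A continuous instrument on which the densities depend smoothly would allow pooling across its values, and would need a different lower bound.

## APPENDIX

LEMMA 1A. *If $n\ge2$ and $z_1,\dots,z_n\in\mathbb R^2$ satisfy $|z_i-z_j|^2\ge|i-j|$, then their diameter is at least $c\sqrt n\log n$.*

PROOF. Let $D(y)=\min_i|y-z_i|$, attained at an index $\pi=\pi(y)$. For $t\in\{1,\dots,n\}$ define

$$q_t(y)=\min_i\{4|y-z_i|^2+|t-i|\}.$$

Let $i$ attain this minimum. By hypothesis,

$$|i-\pi|\le|z_i-z_\pi|^2\le2|y-z_i|^2+2D^2\le4|y-z_i|^2.$$

Comparing $i$ with $\pi$ in the definition of $q_t$ gives $4|y-z_i|^2\le4D^2+|i-\pi|$. Together these imply $|y-z_i|^2\le3D^2$. Consequently,

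$$q_t\ge4D^2,\qquad q_t\ge|t-\pi|,\qquad|\nabla q_t|\le14D\ \text{ almost everywhere.}\tag{14}$$

Let $v(t,s)$ be the area of $\{q_t<s\}$. The planar Sobolev inequality states that $\|\phi\|_{L^2}\le\|\nabla\phi\|_{L^1}$ for compactly supported Lipschitz $\phi$. Applied to $\phi=(2s-q_t)_+$, it gives

$$\sqrt{v(t,s)/s}\le14\,s^{-3/2}\int_{\{q_t<2s\}}D(y)\,dy.\tag{15}$$

Put $\alpha_k=\min_tv(t,4^k)/4^k$. Fix $t_0$ and $k\ge1$ with $4^k\le n$. Sum (15) over $s=1,4,\dots,4^{k-1}$ and over indices $t$ with $|t-t_0|\le4^k/2$. There are at least $4^k/2$ such indices.

Since $q_{t_0}\le q_t+|t-t_0|$, every domain of integration lies in $\{q_{t_0}<4^k\}$. By (14), a point $y$ lies in $\{q_t<2s\}$ only if $s>2D(y)^2$, and then for at most $4s$ values of $t$. The summed integrand is therefore at most

$$56\,D(y)\sum_{j:\,4^j>2D(y)^2}2^{-j}\le80.$$

It follows that $(4^k/2)\sum_{j<k}\sqrt{\alpha_j}\le80\,v(t_0,4^k)$. Since $t_0$ was arbitrary,

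$$\alpha_k\ge\frac1{160}\sum_{j=0}^{k-1}\sqrt{\alpha_j}.$$

The set $\{q_t<1\}$ contains a disc of radius $1/2$, so $\alpha_0\ge3/4$. By induction, $\alpha_k\ge(k+1)^2/640^2$ whenever $4^k\le n$.

Take the largest such $k$. The set $\{q_1<4^k\}$ has area at least $cn\log^2n$ and lies within distance $\sqrt n/2$ of the points. Their diameter is at least $\sqrt{n-1}$, so this area is at most a constant times the squared diameter. □

PROOF OF LEMMA 1. We begin with the upper bounds. Taking $i=1$ and $j=n$ in (7) gives $N(\epsilon)\le C/\epsilon$ in every case. If $d=1$, the points are $\epsilon^{1/\gamma}$-separated, so $N(\epsilon)\le1+\epsilon^{-1/\gamma}$. If $d=\gamma=2$, Lemma 1A applied to $z_i/\sqrt\epsilon$ gives $N\log^2N\le C/\epsilon$. Hence $N(\epsilon)\le C/(\epsilon\log^2(1/\epsilon))$.

For the lower bounds we may assume $\epsilon$ is small. If $d=1$, take $z_i=i\,\epsilon^{1/\max\{\gamma,1\}}$.

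If $d\ge2$, fix $b<1/2$. Replace the unit cube by its $2^d$ corner cubes of side $b$, and repeat for $L$ generations. Take the centers of the $n=2^{dL}$ final cubes, numbered so that the points in any one cube are consecutive. If generation $k$ is the last in which $z_i$ and $z_j$ share a cube, then

$$|i-j|\le n2^{-dk},\qquad|z_i-z_j|\ge(1-2b)b^k.$$

When $d>\gamma$, the choice $b=2^{-d/\gamma}$ gives (7) for every $\epsilon\le(1-2b)^\gamma/n$. When $d=\gamma=2$, choose $b=(1-1/L)/2$ with $L\ge2$. Then $|z_i-z_j|\ge2^{-k}/(4L)$, which gives (7) for every $\epsilon\le1/(16L^2n)$. In each case take the largest admissible $L$. □

The next lemma turns a configuration satisfying (7) into a hard estimation problem. We build a chain of $n$ links, each of which contributes either $0$ or $s$, and hide the evidence about each link among $R$ possible sites.

LEMMA 2A. *Suppose C0 and C2 hold. There are constants $\eta,\ell_0,c_1>0$ with the following property for all sufficiently large $m$. Let $J,n$ be positive integers, $0<\ell\le\ell_0$, $0<\epsilon\le1/2$, and $R=J\lfloor\ell_0/\ell\rfloor^d$. If*

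$$1+nJ\le K,\qquad n\le N(\epsilon),\qquad ns\le\eta,\qquad8s\le\eta\ell^\beta\epsilon,\tag{16}$$

$$R\ge(\log m)^9,\qquad m^{-1/2}\le s\le c_1(\log R/m)^{\beta/(2\beta+d)},\tag{17}$$

*then $\mathcal R\ge cns$.*

PROOF. *Step 1: the distributions.* Let $Q$ be as in C2. Choose smooth functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ and disjoint supports in $Q$, such that $\chi_k=1$ on a closed cube $Q_k$ of side $\ell_0$. Let $k(i)$ be $1$ for odd $i$ and $2$ for even $i$. Take $z_1,\dots,z_n$ satisfying (7), and put $W(y)=(\sum_{l=1}^d\sin^2\pi y_l)^{\gamma/2}$. This function is periodic and has finite $\|\cdot\|_\beta$ norm. Define

$$w_0=\eta\chi_1,\qquad w_{n+1}=\eta(1-\chi_3),$$

$$w_i(y)=\eta\,(1-\chi_{k(i)}(y))+\eta\ell^\beta\,W(y/\ell-z_i/2),\qquad1\le i\le n.$$

We have $W(y)\ge(2\operatorname{dist}(y,\mathbb Z^d))^\gamma$. The lattices $z_i/2+\mathbb Z^d$ and $z_j/2+\mathbb Z^d$ are at distance $|z_i-z_j|/2$, so every point is at least half that far from one of them. By (7) and (16),

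$$w_i+w_j\ge\eta\ell^\beta|i-j|\epsilon/4\ge2|i-j|s,\qquad1\le i,j\le n.\tag{18}$$

The cutoff terms also give $w_i+w_{i+1}\ge\eta$ for $0\le i\le n$.

For $1\le i\le n$, the function $w_i$ vanishes on $Q_{k(i)}\cap\ell(z_i/2+\mathbb Z^d)$. Let $\mathcal Z_i$ consist of $\lfloor\ell_0/\ell\rfloor^d$ of these points. Form groups $1,\dots,n$ of $J$ labs each, and put the remaining labs in group $0$. A *site* of group $i$ is a pair $(x,z)$ with $x$ in the group and $z\in\mathcal Z_i$. Each of the groups $1,\dots,n$ has $R$ sites. Our distributions are indexed by which sites are *marked*.

Let $h=(s/\eta)^{1/\beta}$, so that $h\le\ell$. Let $\psi$ be smooth and supported in $\{|y|<1/2\}$, with $0\le\psi\le\psi(0)=1$. For $x$ in group $0$, put $\tilde g_x=e^{-w_0}$ and $\tilde p_x=e^{w_1}$. For $x$ in group $i\ge1$, put

$$\tilde p_x=e^{w_{i+1}},\qquad\tilde g_x(y)=\exp\Big\{-w_i(y)-s+s\sum_{z:\,(x,z)\text{ marked}}\psi\Big(\frac{y-z}h\Big)\Big\}.$$

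Obtain $g_x,p_x$ by dividing both functions by $\int\tilde p_x$.

The bumps within a lab have disjoint supports. Hence, in group $i$,

$$\tilde g_x\le e^{-w_i},\qquad g_x/p_x\le e^{-\eta}.$$

Every exponent has $\|\cdot\|_\beta$ norm at most $C\eta$, with $C$ independent of $\eta$. Since $B>1$, C1 holds if $\eta$ is small enough.

*Step 2: the sharp bound.* Let $S_0=0$, and let $S_i$ be $s$ times the number of groups among $1,\dots,i$ that have no marked site. Define

$$\bar f_S=\min_{0\le i\le n}\exp(S_i+w_{i+1}),$$

so that $1\le\bar f_S\le e^{2\eta}$. Let $\theta(S)$ be the root of

$$\Psi_S(\theta)=\int(M-\theta)_+\bar f_S-\int(\theta-M)_+.$$

Then $\theta(S)\le\int M+e^{2\eta}-1$. By C2, for small $\eta$,

$$M-\theta(S)\ge c\quad\text{on }Q.\tag{19}$$

Fix $\eta$ from now on. We claim that $P\in\mathcal P$ and $u(P)=\theta(S)$.

By Theorem 1, a member of $H(P)$ is proportional to a function $f$ with $e^{a_x}\tilde g_x\le f\le e^{a_x}\tilde p_x$ for all $x$. Scale $f$ so that $a_x=0$ for one lab in group $0$. Then $f\ge1$ outside $Q$.

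Each group $i$ contains a lab with $a_x\le S_i$. To see this inductively, let $x'$ be such a lab in group $i-1$. Choose a site $(x,z)$ in group $i$, marked if possible. Evaluating $e^{a_x}\tilde g_x\le e^{a_{x'}}\tilde p_{x'}$ at $z$ gives $a_x\le a_{x'}+S_i-S_{i-1}$.

It follows that $f\le\bar f_S$. Together with (19), this gives $\int(M-\theta(S))f\le\Psi_S(\theta(S))=0$. So no member of $H(P)$ gives $M$ a mean above $\theta(S)$.

Conversely, set $a_x=S_i$ throughout group $i$. To check feasibility, we need

$$S_j+\log\tilde g_x\le S_i+w_{i+1}\quad\text{for }x\text{ in group }j\text{ and }0\le i\le n.$$

If $j\le i$, this holds because $\tilde g_x\le1$. If $j=i+1$, it holds because $\log\tilde g_x\le-(S_j-S_{j-1})$. If $j\ge i+2$, it follows from (18), since

$$S_j-S_i\le(j-i)s\le2(j-i-1)s\le w_j+w_{i+1}.$$

Thus $H(P)$ is nonempty. Outside $Q$, every $e^{a_x}\tilde g_x$ is at most $1$, because $ns\le\eta$. By (19), the function equal to $\bar f_S$ on $\{M>\theta(S)\}$ and to $1$ elsewhere lies between the envelopes. It attains $\theta(S)$, proving the claim.

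On $Q_3$ we have $\bar f_S=e^{S_n}$. So if $S\le S'$ coordinatewise, (19) gives $\Psi_{S'}(\theta(S))\ge c(S'_n-S_n)$. The function $\Psi_{S'}$ is decreasing and $e^{2\eta}$-Lipschitz. Therefore

$$\theta(S')-\theta(S)\ge c(S'_n-S_n).\tag{20}$$

*Step 3: two priors.* We match moments, as in Lepski, Nemirovski, and Spokoiny (1999), and use Markov's polynomial inequality as in Nisan and Szegedy (1994). Put $D=\lceil16\log m/\log R\rceil$ and $\Lambda=6D^2$. By (17), $\Lambda\le R^{1/4}$ for large $m$.

No polynomial of degree at most $D$ is uniformly within $1/8$ of $(1-t/R)^R$ on $[0,\Lambda]$. Such a polynomial would fall by at least $1-e^{-1}-1/4>3/8$ between $0$ and $1$. But it would be bounded by $9/8$, so Markov's inequality would bound its derivative by $(2D^2/\Lambda)(9/8)=3/8$.

By the Hahn–Banach and Riesz theorems, some signed measure of norm one annihilates these polynomials and integrates $(1-t/R)^R$ to at least $1/8$. Let $\nu_1$ and $\nu_0$ be twice its positive and negative parts. They are probability measures on $[0,\Lambda]$ with the same first $D$ moments, and

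$$\int(1-t/R)^R\,d(\nu_1-\nu_0)\ge1/4.\tag{21}$$

Define prior $b\in\{0,1\}$ as follows, independently across groups $1,\dots,n$. Draw $t$ from $\nu_b$, and mark each site of the group independently with probability $t/R$. By (21), the probability that a group has no marked site is larger under prior $1$ by at least $1/4$. We can therefore couple the vectors $S$ and $S'$ generated by priors $0$ and $1$ so that $S\le S'$ and $\mathbb E(S_n'-S_n)\ge ns/4$. By (20),

$$\mathbb E_1u(P)-\mathbb E_0u(P)\ge cns.\tag{22}$$

*Step 4: the data do not separate the priors.* Consider one group, and let $\mathbb E^\circ$ denote expectation when none of its sites is marked. For a site $j=(x,z)$, let $1+\xi_j$ be the likelihood ratio of one observation from lab $x$ when only $j$ is marked.

The function $\xi_j$ has mean zero and vanishes unless $|Y-z|<h/2$. Since $g_x/p_x\le e^{-\eta}$, it satisfies $|\xi_j|\le Cs$. Hence $\tau_j=\mathbb E^\circ\xi_j^2\le Cs^{2+d/\beta}$. Choose $c_1$ so that (17) implies $m\tau_j\le\frac14\log R$.

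Let $L_T$ be the likelihood ratio of all the group's data when its marked set is $T$. Because supports within a lab are disjoint,

$$\mathbb E^\circ L_TL_{T'}=\prod_x\Big(1+\sum_{j\text{ in lab }x}\tau_jI_j\Big)^m,\qquad I_j=1\{j\in T\cap T'\}.$$

This polynomial in the $I_j$ has nonnegative coefficients, bounded by those of $\exp(m\sum_j\tau_jI_j)$. After the reduction $I_j^2=I_j$, the coefficient of a product of $k$ distinct indicators is at most $R^{k/4}$.

If $T,T'$ are drawn independently with parameters $t,t'$, the $I_j$ are independent with mean $tt'/R^2$. Averaging the last display therefore gives $\sum_k\Phi_k(tt'/R^2)^k$, where $0\le\Phi_k\le R^{5k/4}/k!$. Writing $\bar L_b$ for the average of $L_T$ under prior $b$, we obtain

$$\mathbb E^\circ(\bar L_1-\bar L_0)^2=\sum_{k>D}\frac{\Phi_k}{R^{2k}}\Big(\int t^k\,d(\nu_1-\nu_0)\Big)^2\le\sum_{k>D}\frac{(\Lambda^2R^{-3/4})^k}{k!}\le R^{-D/4}\le m^{-4}.$$

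The two laws of one group's data are thus within $m^{-2}$ in total variation. The groups are independent and $n\le\eta/s\le m$, so the two laws of the whole sample are within $1/m$.

We may restrict attention to estimators with values in $[0,1]$. For any such $\hat u$,

$$\mathbb E_1u(P)-\mathbb E_0u(P)\le2\sup_{P\in\mathcal P}\mathbb E|\hat u-u(P)|+1/m.$$

Since $ns\ge m^{-1/2}$, the lemma follows from (22). □

PROOF OF THE LOWER BOUNDS IN THEOREM 3. Note that $K^*\ge\delta^{-1/2}$ for large $m$, and that $N(\delta)\ge cK^*$ by Lemma 1. In each case below, $c'$ is a sufficiently small constant. In the first two cases it may depend on $\zeta$.

Suppose $K\ge m^\zeta K^*$. Take

$$J=\lfloor m^\zeta\rfloor,\quad n=\lfloor c'K^*\rfloor,\quad\ell=\ell_0,\quad\epsilon=\delta,\quad s=c'\delta.$$

Then $\log R$ has order $\log m$, and (16) and (17) hold. Lemma 2A gives $\mathcal R\ge c_\zeta\,\omega(\delta)$.

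Suppose $K\le m^{-\zeta}K^*$. This forces $\delta m^\zeta\le1/2$. Take

$$J=1,\quad n=K-1,\quad\ell=m^{-\zeta/(2\beta)},\quad\epsilon=\delta m^{\zeta/2},\quad s=c'\delta.$$

Since $\omega$ is nondecreasing, Lemma 1 gives $N(\epsilon)\ge cm^{-\zeta/2}K^*\ge K$ for large $m$. Again $\log R$ has order $\log m$, and (16) and (17) hold. Lemma 2A gives $\mathcal R\ge c_\zeta K\delta$.

It remains to prove the bound that holds for every $K$. If $K<(\log m)^{10}$, the preceding case applies with $\zeta=\beta/(8\beta+4d)$. Otherwise take

$$J=\lceil(\log m)^9\rceil,\quad n=\lfloor c'\min\{K,K^*\}/J\rfloor,\quad\ell=\ell_0,\quad\epsilon=\delta,\quad s=c'm^{-\beta/(2\beta+d)}.$$

Conditions (16) and (17) hold, and $s\ge c'\delta/\sqrt{\log m}$. Lemma 2A gives $\mathcal R\ge c\rho/(\log m)^{10}$. □
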